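# Robust SLAM Without a Global Solver: Hardness, Guarantees, and a Near-Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier rejection in robot perception is commonly built on a *global solver*, a routine trusted to minimize the least-squares cost of any subset of the measurements. For SLAM, such solvers are known to succeed at low noise, but little is known about other inputs. We determine, up to a logarithmic factor, how well pose graph optimization can be approximated in polynomial time, with or without outliers. The answer is governed by the radius $\rho$ of the map. We make three contributions. First, we show that beating a factor of order $\rho^2$ is NP-hard, even without outliers. Maximum-likelihood SLAM also remains hard under independent random noise of any fixed level. Second, we prove that the standard semidefinite relaxation of rotation averaging on $n$ poses is always within a factor $O(\log n)$ of the optimum. This is tight, and under the Unique Games Conjecture the dependence of our rounding on the noise level is optimal among efficient algorithms. Third, we give an $O((1+\rho^2)\log n)$-approximation for truncated least-squares SLAM with any fixed truncation threshold. It assumes nothing about the graph, the noise, or the outliers.

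## I. Introduction

Simultaneous Localization and Mapping (SLAM) estimates the poses of a robot from noisy relative measurements, some of which are wrong. Tzoumas, Antonante, and Carlone [1] asked whether such problems admit algorithms that are both efficient and provably robust. They proved that outlier rejection is inapproximable for general linear models. They also proposed an algorithm, ADAPT, that alternates trimming with calls to a global solver for the outlier-free problem. Later methods keep this architecture [2]–[4].

This line of work treats the outlier-free problem as solved and the outliers as the source of difficulty. However, global solvers for SLAM are guaranteed to be exact only below a noise threshold that depends on the instance [5], [6]. Trimming algorithms call them on data that still contain outliers, where these guarantees need not apply. This leaves two questions. Can an efficient global solver for SLAM exist, even an approximate one? And what can be guaranteed for robust SLAM without one?

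**Contributions.** Our first contribution (Section III) is a negative answer to the first question. On maps of radius $\rho$, it is NP-hard to approximate outlier-free SLAM within a factor of order $\rho^2$. In terms of the number $m$ of measurements, the hardness factor reaches $m^{1-\gamma}$ for every $\gamma>0$.

Our second contribution (Section IV) is a multiplicative guarantee for the semidefinite relaxations used in practice. It holds at every noise level, including those at which the relaxations are not exact.

Our third contribution (Section V) is an algorithm for robust SLAM whose ratio matches the lower bound up to a factor $O(\log n)$. For a fixed truncation threshold, SLAM with outliers therefore has the same approximability as SLAM without them, up to that factor. All proofs are in the Appendix.

## II. Robust SLAM: a Truncated Least Squares Formulation

Fix a dimension $d\ge2$. The letters $C$ and $a$ denote positive constants that depend only on $d$ and may change between statements. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

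A *map* $T$ consists of $n$ poses $(R_i,t_i)\in SO(d)\times\mathbb R^d$. Its *radius* is that of the smallest ball containing all the $t_i$. We are given a collection $\mathcal M$ of $m$ measurements. Each measurement $e=(i,j)$ has a relative pose $(\bar R_e,\bar t_e)\in SO(d)\times\mathbb R^d$, a weight $w_e>0$, and a threshold $c_e\in(0,\infty]$. Repeated pairs and loops are allowed. The residuals of $e$ are
$$\delta_e=\|R_j-R_i\bar R_e\|,\qquad \eta_e=\|t_j-t_i-R_i\bar t_e\|.$$

**Problem 1 (Robust SLAM).** Find a map that minimizes
$$F(T)=\sum_{e\in\mathcal M}w_e\min\{\delta_e^2+\eta_e^2,\;c_e^2\}.$$
A measurement is *rejected* if $\delta_e^2+\eta_e^2>c_e^2$.

The sum $\delta_e^2+\eta_e^2$ is the residual used in [1]. It fixes the unit of length to be, roughly, the ratio of translation noise to rotation noise, and radii are measured in this unit. Trusted measurements, such as odometry, have $c_e=\infty$.

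We write $F_\infty$ for the cost when all thresholds are infinite, which is outlier-free SLAM, and $F_1$ for the cost when all thresholds equal one. If every $c_e\ge1$, then $F_1\le F\le F_\infty$. *Rotation averaging* is the case in which all $\bar t_e=0$. Let $W=\sum_ew_e$.

**Definition 1 (Lifted map).** A *lifted map* consists of matrices $Y_i\in\mathbb R^{r\times d}$ with $Y_i^\top Y_i=I$ and points $p_i\in\mathbb R^r$, for some $r\ge d$. Its residuals and radius are defined as above, with $(Y_i,p_i)$ in place of $(R_i,t_i)$. We put
$$\mathrm{Rot}(Y)=\sum_ew_e\delta_e^2,\qquad \mathrm{Tr}(Y,p)=\sum_ew_e\eta_e^2 .$$

Every map is a lifted map. Minimizing $\mathrm{Rot}$ over lifted maps is the standard semidefinite relaxation of rotation averaging [6]. Minimizing $\mathrm{Rot}+\mathrm{Tr}$ is the relaxation solved by SE-Sync [5]. As usual, we ignore the exponentially small additive errors of finite-precision computation.

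## III. SLAM is Inapproximable, Even Without Outliers

**Theorem 1 (Inapproximability).** Let $\rho\ge1/a$ be an integer, either fixed or given in unary.

(a) Given an instance and a number $\epsilon>0$, it is NP-hard to distinguish between the following cases:

- *Yes:* some map of radius at most $\rho$ has $F_\infty\le\epsilon$.
- *No:* every map has $F_1\ge a\rho^2\epsilon$.

This holds with unit weights, all $\bar R_e=I$, and all $\|\bar t_e\|\le1$. Moreover, for every $\gamma>0$ and any thresholds $c_e\ge1$, Problem 1 is NP-hard to approximate within $m^{1-\gamma}$.

(b) If measurements of length up to $\rho$ are allowed, the *No* case can be replaced by the following: after any $am$ measurements are discarded, every map still has $F_\infty\ge a\rho^2\epsilon$.

Part (a) rules out the solver assumed in [1], unless $\mathrm P=\mathrm{NP}$. Part (b) concerns the trimmed formulation of [1]. An instance may need no rejection at all, and yet an efficient algorithm cannot come close to its residual even by rejecting a constant fraction of the data.

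One may hope that the hardness disappears when the noise is random. In the standard noise model with level $\sigma$, the measurements of a true map $T^\circ$ are
$$\bar R_e=R_i^{\circ\top}R_j^\circ N_e,\qquad \bar t_e=R_i^{\circ\top}(t_j^\circ-t_i^\circ)+\nu_e .$$
The noises are independent, $\nu_e\sim\mathcal N(0,\sigma^2I)$, and $N_e$ has density proportional to $\exp(-\|N-I\|^2/2\sigma^2)$ on $SO(d)$. Minimizing $F_\infty$ with unit weights is then maximum-likelihood estimation.

**Theorem 2 (Hardness under random noise).** Fix any $\sigma>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm has the following property. For every measurement graph, and every true map $T^\circ$ whose measured pairs are at distance at most one, it returns a map $T$ with $F_\infty(T)\le F_\infty(T^\circ)$ with probability at least $2/3$.

Thus no noise level is small enough to make an efficient solver exact on all graphs. Our last negative result shows that some loss remains when $\rho=0$.

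**Theorem 3 (Rotation averaging).**

(a) For infinitely many $n$, there is a unit-weight instance with $2n$ measurements whose relaxation has value at most $16\pi^2$, while $\mathrm{Rot}(R)\ge a\log n$ for all rotations $R_1,\dots,R_n$.

(b) Assume the Unique Games Conjecture [21]. For all small enough $\epsilon>0$, it is NP-hard to distinguish instances in which a map of radius zero has $F_\infty\le\epsilon W$ from instances in which every map has $F_1\ge a\epsilon\log(1/\epsilon)W$.

## IV. Performance Guarantees

We round a lifted map as follows. Draw one matrix $G\in\mathbb R^{d\times r}$ with independent standard Gaussian entries, and let $\hat R_i$ be the element of $SO(d)$ nearest to $GY_i$. Define
$$\Lambda(x)=\log\big(2+\min\{n,\,W/x\}\big),\qquad \Lambda(0)=\log(2+n).$$
The function $\Lambda(x)$ is nonincreasing, and $x\Lambda(x)$ is increasing.

**Theorem 4 (Sub-optimality bound).**

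(a) For every $Y$, with probability at least $1/2$,
$$\mathrm{Rot}(\hat R)\le C\,\Lambda(\mathrm{Rot}(Y))\,\mathrm{Rot}(Y).$$

(b) Let $\hat R$ be any rotations, and let $\hat t$ minimize $\mathrm{Tr}(\hat R,\cdot)$. For every lifted map $(Y,p)$ of radius at most $\rho$,
$$F_\infty(\hat R,\hat t)\le(1+3\rho^2)\,\mathrm{Rot}(\hat R)+3\rho^2\,\mathrm{Rot}(Y)+3\,\mathrm{Tr}(Y,p).$$

Part (a) is an $O(\log n)$-approximation for rotation averaging. It also turns a relaxed cost $\epsilon W$ into a true cost $O(\epsilon\log(1/\epsilon))W$ for small $\epsilon$, whatever the size of the graph. Theorem 3 shows that the first bound is tight for the relaxation. Under the Unique Games Conjecture, the second is tight for all efficient algorithms.

**Remark 1 (A posteriori certificates).** Let $(Y,p)$ solve the SE-Sync relaxation, with value $F_{\rm sdp}$ and radius $\rho_{\rm sdp}$. With probability at least $1/2$, the two parts together give
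$$F_{\rm sdp}\le\min F_\infty\le F_\infty(\hat R,\hat t)\le C(1+\rho_{\rm sdp}^2)\,\Lambda(F_{\rm sdp})\,F_{\rm sdp}.$$
So the relaxation certifies an approximation ratio on every instance, whether or not it is exact.

## V. A Near-Optimal Algorithm

For $\rho\ge0$, let $\mathcal M_\rho=\{e:\|\bar t_e\|\le2\rho+c_e\}$. A map of radius $\rho$ necessarily rejects every measurement outside $\mathcal M_\rho$. As $\rho$ varies there are at most $m+1$ distinct sets $\mathcal M_\rho$, so the algorithm can try them all.

**Algorithm 1.** *Input:* an instance of Problem 1 and a number of repetitions $K$.

1. For each distinct set $\mathcal M_\rho$, using only the measurements in that set:
   - solve the semidefinite relaxation of rotation averaging;
   - round the solution $K$ times, and keep the rotations of least cost;
   - compute the translations by linear least squares.
2. Return the map $\hat T$ of least cost $F$ among those computed.

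**Theorem 5 (Approximation guarantee).** Let $c=\min_ec_e$. Algorithm 1 runs in polynomial time. With probability at least $1-(m+1)2^{-K}$, simultaneously for every $\rho\ge0$ and every map $T$ of radius at most $\rho$,
$$F(\hat T)\le C\,(1+c^{-2})\,(1+\rho^2)\,\Lambda(F(T))\,F(T).$$

For thresholds $c_e\ge1$, Theorems 1 and 5 place the best efficient ratio between $a\rho^2$ and $C(1+\rho^2)\log(2+n)$.

**Remark 2 (Outlier rejection).** Take unit weights and thresholds. Suppose some map of radius $\rho$ explains all but $k$ measurements with total squared residual $\epsilon$. Then the number of measurements that $\hat T$ rejects, plus its total squared residual on the others, is $O((1+\rho^2)\log n)\,(k+\epsilon)$. The algorithm is not told $k$, $\epsilon$, or $\rho$.

## VI. Related Work

### A. Global solvers and outlier rejection in robotics

Pose graph optimization is known to be NP-hard to solve exactly [5]. Existing positive results give exactness of relaxations at low noise [5], [6], error bounds for spectral initialization [7], and basins of attraction [8]. Robust methods with guarantees either certify their output when a relaxation is tight [9] or impose conditions on the data [10]. The hardness result of [1] concerns general linear models and rests on [11]. Estimating rotations before translations is a standard practice [12], and Theorems 1 and 4 show that it is near-optimal in the worst case. We know of no earlier multiplicative guarantee for SLAM that holds on all inputs.

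### B. Approximation algorithms and geometry

Gaussian projection followed by rounding to the group has been analyzed for maximization problems over $O(d)$ [13] and $SO(d)$ [14]. Those ratios do not transfer to costs near zero. The bound of [15] for $O(d)$ depends on the spectral gap of the graph. For $d=2$, the estimate $\epsilon\log(1/\epsilon)$ can be read from the closed-form rounding formula for complex semidefinite programs [16].

Our analysis for general $d$ adapts the random projection argument of Hardt and Lin [17]. The logarithm in Theorem 3 is a discrete form of the energy of a Ginzburg–Landau vortex [18]. The use of bar frameworks to encode hard problems goes back to Saxe [19].

## VII. Conclusion

We showed that the approximability of SLAM is quadratic in the radius of the map, up to a logarithmic factor, and that a fixed truncation threshold does not change this. Two gaps remain. We do not know whether the factors $\rho^2$ and $\log n$ must multiply or can be made to add. Also, Theorem 5 loses a factor $c^{-2}$ for small thresholds, and we do not claim that this loss is necessary.

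## Appendix I: Proof of Theorem 1

We use the following result [20]. For each $q\ge3$ there is $\gamma_0>0$ such that it is NP-hard to distinguish $q$-colorable multigraphs from those in which every $q$-coloring leaves at least a $\gamma_0$ fraction of the edges monochromatic. Let $\Gamma$ be such an instance with $q=d+1$, and let $|\Gamma|$ be its number of edges.

**The framework.** Put $D=\rho/2$. We connect poses by two kinds of *primitives*:

- A *link* from $i$ to $j$ with vector $b$. Its *error* is $\|t_j-t_i-R_ib\|$.
- A *hinge* between $i$ and $j$. Its error is $\|t_j-t_i\|$.

A *bar* of length $\ell$ between $i$ and $j$ uses two new poses $i',j'$. It consists of a hinge between $i$ and $i'$, a link from $i'$ to $j'$ with vector $(\ell D,0,\dots,0)$, and a hinge between $j'$ and $j$.

Let $v_0,\dots,v_d$ be unit vectors that form a regular simplex. Thus $\langle v_k,v_l\rangle=-1/d$ for $k\ne l$, and the side is $\lambda=\sqrt{2+2/d}<2$. Create a reference pose $o$ and one pose for each vertex of $\Gamma$. Each edge $\{u,u'\}$ of $\Gamma$ gets its own *gadget*, which contains:

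1. a bar of length $\lambda$ between $u$ and $u'$;
2. for each $x\in\{u,u'\}$, a bar of length $1$ between $o$ and $x$;
3. for each $x\in\{u,u'\}$ and each $k$, a link with vector $Dv_k$ from $o$ to a new *anchor* pose, and two bars of length $\lambda/2$ that join the anchor to $x$ through a new *joint* pose.

Each gadget has at most $C$ primitives. Link vectors have length less than $\rho$. We round them to polynomially many bits, which changes the estimates below by exponentially small amounts.

**Lemma 1.** (i) If $\Gamma$ is $(d+1)$-colorable, there is a map of radius at most $\rho$ in which all errors vanish and the two ends of each link have the same rotation.

(ii) There is $\beta=\beta(d)\in(0,1)$ with the following property. From any map one can compute a coloring such that the gadget of every monochromatic edge contains a primitive with error greater than $\beta D$.

*Proof.* (i) Give $o$ the identity pose, and put each vertex of color $k$ at $Dv_k$. Put the anchors at their prescribed positions, with the identity rotation. An anchor and a vertex are at distance $0$ or $\lambda D$, so their joint can be placed at distance $\lambda D/2$ from both. Orient the two inner poses of each bar along the bar. All positions lie within $2D$ of the origin.

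(ii) Errors are invariant under rigid motions, so assume that $o$ has the identity pose. Let $\xi_x=t_x/D$, and color each vertex $x$ by the nearest $v_k$. If all errors in the gadget of $\{u,u'\}$ are at most $\beta D$, then for $x\in\{u,u'\}$ and all $k$,
$$\big|\|\xi_x\|-1\big|\le3\beta,\qquad\|\xi_x-v_k\|\le\lambda+7\beta,\qquad\|\xi_u-\xi_{u'}\|\ge\lambda-3\beta .$$

For $\beta=0$, the first two conditions say that $\xi_x$ is a unit vector with $\langle\xi_x,v_k\rangle\ge-1/d$ for all $k$. These inequalities define the simplex, and the only unit vectors in the simplex are its vertices. By compactness, for small enough $\beta<\lambda/6$ the first two conditions place $\xi_x$ within $\lambda/4$ of a vertex of the simplex. The third condition then forces $u$ and $u'$ to have different colors. ∎

**Proof of part (b).** Make each link a measurement $(I,b)$ and each hinge a measurement $(I,0)$, so that $m\le C|\Gamma|$.

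In the colorable case, Lemma 1(i) gives $F_\infty\le\epsilon:=4dm$, because $\delta_e^2\le4d$ always. In the other case, at least $\gamma_0|\Gamma|$ gadgets contain a measurement with $\eta_e>\beta D$. After any $\gamma_0|\Gamma|/2$ measurements are discarded, the cost is still at least $\gamma_0|\Gamma|\beta^2D^2/2\ge a\rho^2\epsilon$. ∎

**Proof of part (a).** Let $L=\rho$ and $H=L^2$. Replace each link by a path of $L$ steps, where each step carries $L$ copies of the measurement $(I,b/L)$. Replace each hinge by a path of $H$ steps, where each step carries one measurement $(I,0)$. Then $m\le C|\Gamma|\rho^2$.

Number the poses on a link path $0,\dots,L$, and let $\delta_l,\eta_l$ be the residuals of step $l$. We have
$$t_L-t_0-R_0b=\sum_{l=1}^L\big(t_l-t_{l-1}-R_{l-1}b/L\big)+\sum_{l=1}^L(R_{l-1}-R_0)\,b/L .$$
The norm of the right side is at most $L\sum_l(\eta_l+\delta_l)$. By Cauchy–Schwarz, the error of the link satisfies
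$$\mathrm{err}^2\le2L^3\sum_l(\delta_l^2+\eta_l^2).\tag{1}$$
Similarly, the error of a hinge satisfies $\mathrm{err}^2\le H\sum_l\eta_l^2$.

In the colorable case, extend the map of Lemma 1(i). Space the poses of each link evenly, at zero cost. Keep the poses of each hinge at one point, and let their rotations advance in equal steps along a shortest geodesic. A hinge then costs at most $\pi^2d/H$. Hence $F_\infty\le\epsilon:=C|\Gamma|/\rho^2$.

In the other case, take any map and any primitive with error greater than $\beta D$. If one of its measurements is truncated, the primitive contributes at least $1$ to $F_1$. Otherwise it contributes at least $\beta^2D^2/(2L^2)=\beta^2/8$. Therefore
$$F_1\ge\gamma_0\beta^2|\Gamma|/8\ge a\rho^2\epsilon.$$

Finally, taking $\rho$ to be a large enough power of $|\Gamma|$ gives $a\rho^2\ge m^{1-\gamma}$. ∎

## Appendix II: Proof of Theorem 2

Constants in this appendix may also depend on $\sigma$. Let $\Gamma$ be $(d+1)$-colorable, with $|\Gamma|$ large. We use the hypothetical algorithm to find a coloring.

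Take the framework of Appendix I with $\rho=L=|\Gamma|^2$. Replace each link by a path of $L$ steps, each measured $P=L^3$ times. Replace each hinge by a path of $H=\lceil C\log|\Gamma|\rceil$ steps, each measured once.

The true map $T^\circ$ extends the map of Lemma 1(i). The poses of a link are evenly spaced and share one rotation. The poses of a hinge share one position, and its interior rotations are independent and Haar distributed. The guarantee of the algorithm holds for each true map, so it holds for this random one.

**The measurements can be simulated without the coloring.** The law of a link measurement does not depend on the coloring. Neither does the law of a translation measurement on a hinge.

It remains to treat the rotation measurements on a hinge. They are $U_lN_l$ for $l=1,\dots,H$, where $U_l=R_{l-1}^{\circ\top}R_l^\circ$. Any $H-1$ of the $U_l$ are independent and Haar distributed.

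The density of $N_l$ with respect to Haar measure is at least a constant $\alpha>0$. So $N_l$ can be generated by a coin flip that selects the Haar distribution with probability $\alpha$. Condition on the coin flips. If some $N_l$ is Haar distributed, then all $H$ products are independent and Haar distributed.

Hence we may replace the rotation measurements on all hinges by independent Haar rotations. This changes the law of the input by at most $C|\Gamma|(1-\alpha)^H$ in total variation, which is below $0.01$ for our choice of $H$.

**A likely map reveals a coloring.** By symmetry, $\mathbb EN=\mu I$ for some $\mu\in(0,1)$.

Consider one step of a link, with true relative pose $(I,b')$. Let $\bar N$ and $\bar\nu$ be the averages of its $P$ noises. Suppose a map $T$ gives this step the relative pose $(Q,z)$, and put $\delta=\|Q-I\|$ and $\eta=\|z-b'\|$. The cost of $T$ on this step, minus the cost of $T^\circ$, equals
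$$P\big[\mu\delta^2+2\langle I-Q,\bar N-\mu I\rangle+\eta^2-2\langle z-b',\bar\nu\rangle\big].$$
This is at least
$$\frac{\mu P}{2}(\delta^2+\eta^2)-P\Big(\frac2\mu\|\bar N-\mu I\|^2+2\|\bar\nu\|^2\Big).$$
The subtracted term does not depend on $T$ and has expectation $O(1)$. By (1), the first terms sum to at least $\mu\,\mathrm{err}^2/4$ over the link.

On a hinge, the cost of $T$ is at least
$$\sum_l\big(\tfrac12\|t_l-t_{l-1}\|^2-\|\nu_l\|^2\big)\ge\frac{\mathrm{err}^2}{2H}-\sum_l\|\nu_l\|^2,$$
while the cost of $T^\circ$ has expectation $O(H)$.

Summing over all primitives, every map $T$ satisfies
$$F_\infty(T)-F_\infty(T^\circ)\ge\frac{\mu}{4H}\sum\mathrm{err}^2-Z .$$
Here $Z\ge0$ does not depend on $T$, and $\mathbb EZ=O(|\Gamma|L)$. With probability at least $0.9$ we have $Z=O(|\Gamma|L)$. On that event, every map with $F_\infty(T)\le F_\infty(T^\circ)$ has all squared errors $O(H|\Gamma|L)=o(D^2)$. Lemma 1(ii) then yields a proper coloring.

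The procedure succeeds with probability at least $2/3-0.11>1/2$, and its output can be checked. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

## Appendix III: Proof of Theorem 3

Let $P(\theta)\in SO(d)$ be the rotation by $\theta$ in the first coordinate plane. Let $N$ be a large power of two, and take the torus grid $\{0,\dots,N-1\}^2$, so that $n=N^2$. Edge $e$ carries the measurement $P(\theta_e)$. We set $\theta_e=-2\pi y/N$ on the *seam* edge from $(N-1,y)$ to $(0,y)$, and $\theta_e=0$ on all other edges.

**The relaxation is cheap.** Put $\varphi=\pi x/N$ and $\zeta=e^{2\pi\mathrm iy/N}$. Define unit vectors in $\mathbb C^2$ by
$$\psi_{(x,y)}=\begin{cases}(\cos\varphi,\ \zeta\sin\varphi),&x\le N/2,\\ \zeta\,(|\cos\varphi|,\ \sin\varphi),&x\ge N/2.\end{cases}$$
At $x=N$ the second formula gives $\zeta\psi_{(0,y)}$. Hence $\|\psi_j-e^{\mathrm i\theta_e}\psi_i\|\le2\pi/N$ on every edge $e=(i,j)$.

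Write each complex entry of $\psi_i$ as a real $2\times2$ block, and take the direct sum with $I_{d-2}$. This gives matrices $Y_i$ with
$$\delta_e^2=2\|\psi_j-e^{\mathrm i\theta_e}\psi_i\|^2\le8\pi^2/N^2.\tag{2}$$
There are $2N^2$ edges, so $\mathrm{Rot}(Y)\le16\pi^2$.

**Rotations are expensive.** Equip $SO(d)$ and its connected double cover with the bi-invariant Riemannian metric induced by the Frobenius norm. Let $\{\pm1\}$ be the kernel of the cover, and put $\omega=\mathrm{dist}(1,-1)/3$. The path $P(\theta)$ lifts to a one-parameter subgroup $\tilde P(\theta)$ with speed $\sqrt2$ and $\tilde P(2\pi)=-1$. In particular, $\omega<3$.

Take any rotations $R_i$, with arbitrary lifts $\tilde R_i$. Let $r_e$ be the geodesic distance from $R_j$ to $R_iP(\theta_e)$, so that $r_e\le(\pi/2)\delta_e$. Choose a sign $s_e$ such that $s_e\tilde R_i\tilde P(\theta_e)\tilde R_j^{-1}$ is within $r_e$ of $1$.

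Fix a power of two $\ell\le\omega N/9$ and a shift $k\in\{0,\dots,\ell-1\}$. The rows and columns congruent to $k$ modulo $\ell$ form a coarse grid, and each of its cells is bounded by $4\ell$ edges. We claim that the boundary of some cell has $\sum r_e>\omega$.

Suppose not. Multiply the elements $s_e\tilde R_i\tilde P(\theta_e)\tilde R_j^{-1}$ around a cell, inverting those traversed backwards. The lifts telescope. So $(\prod s_e)\tilde P(\Theta)$ is within $\omega$ of $1$, where $\Theta$ is the signed sum of the $\theta_e$ on the boundary.

For all cells but one, $|\Theta|$ equals $0$ or $2\pi\ell/N$, and $\tilde P(\Theta)$ is within $\omega$ of $1$. The remaining cell crosses the seam and wraps around in $y$. There $|\Theta|=2\pi-2\pi\ell/N$, and $\tilde P(\Theta)$ is within $\omega$ of $-1$.

Since $\mathrm{dist}(1,-1)=3\omega$, we get $\prod s_e=-1$ on exactly one cell. But each edge of the coarse grid bounds two cells, so the product over all cells is $+1$. This contradiction proves the claim.

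On the cell given by the claim, the edges with $r_e\le\omega/(8\ell)$ contribute at most $\omega/2$. The $\ell$ shifts use disjoint sets of edges. Therefore
$$\frac1\ell\sum_{e:\ r_e>\omega/(8\ell)}r_e\ \ge\ \frac\omega2 .$$
Sum this over the $\log_2N-O(1)$ admissible values of $\ell$. A fixed edge contributes at most $16r_e^2/\omega$, by a geometric series. Hence
$$\sum_er_e^2\ge\frac{\omega^2}{32}\big(\log_2N-O(1)\big),$$
which proves part (a).

**Hardness.** We use Raghavendra's theorem [22] in the following form. Fix a finite label set and finitely many bounded cost functions of two labels. The *basic relaxation* of an instance has a unit vector $b_0$, and a vector $b_{i,q}$ for each variable $i$ and label $q$. For each $i$, the vectors $b_{i,q}$ are orthogonal and sum to $b_0$. For each constraint $(i,j)$, the numbers $\langle b_{i,q},b_{j,q'}\rangle$ form a probability distribution, under which the cost is averaged.

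Suppose some instance has mean relaxed cost at most $x$ and mean optimal cost at least $x'$. Then, under the Unique Games Conjecture and for every $h>0$, it is NP-hard to distinguish weighted instances with mean optimum at most $x+h$ from those with mean optimum at least $x'-h$.

For a real function $f$ on the circle with Fourier coefficients $\hat f_k$, define
$$b_i(f)=\hat f_0\oplus\bigoplus_{k\ge1}\sqrt2\,\hat f_k\,\psi_i^{\otimes k},$$
using the real part of the Hermitian inner product. Put $z=\psi_i^*\psi_j$. Let $A$ be a uniform angle. Let $B$ be an independent angle with $\mathbb Ee^{\mathrm ikB}=z^k$ for all $k\ge1$; its law is the Poisson kernel, or a point mass if $|z|=1$. Expanding in Fourier series gives
$$\langle b_i(f),b_j(f')\rangle=\mathbb E\,f(A)f'(A+B).$$
Moreover,
$$\mathbb E\|P(A+B)-P(A)P(\theta_e)\|^2=2\|\psi_j-e^{\mathrm i\theta_e}\psi_i\|^2 .$$

Take a finite $h$-net of $SO(d)$ as the label set, and round each $P(\theta)$ to the net. Let $b_{i,q}$ be $b_i$ applied to the indicator of the angles that round to $q$. These vectors are feasible for the basic relaxation. By (2), their mean cost is at most $8\pi^2/N^2+O(h)$. By part (a), every labeling has mean cost at least $aN^{-2}\log N$.

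In any instance, passing between the net and $SO(d)$ changes the mean optimum by $O(h)$. So does replacing the measurements by nearby rational rotations. Choose $N^{-2}$ of order $\epsilon$ and $h\ll\epsilon$, and apply the theorem. Since $\min\{\delta_e^2+\eta_e^2,1\}\ge\delta_e^2/(4d)$, the lower bound also holds for $F_1$. ∎

## Appendix IV: Proofs of Theorems 4 and 5

Write $X\in\mathbb R^{d\times d}$ as $U\,\mathrm{diag}(s)\,V^\top$, with $U,V\in SO(d)$ and $s_1\ge\dots\ge s_{d-1}\ge|s_d|$. Put
$$\Pi(X)=UV^\top,\qquad g(X)=s_{d-1}+s_d\ge0 .$$

**Lemma 2.** The rotation $\Pi(X)$ is nearest to $X$. If $g(X)>0$, it is the unique nearest rotation, and for all $X'$,
$$\|\Pi(X)-\Pi(X')\|\le4\|X-X'\|/g(X).$$

*Proof.* We show that for all $R\in SO(d)$,
$$\langle\Pi(X)-R,X\rangle\ge\tfrac14\,g(X)\,\|\Pi(X)-R\|^2.\tag{3}$$
By invariance, assume $U=V=I$. Let $x=\sum_{k<d}(1-R_{kk})$ and $x'=1-R_{dd}$, so that $\|I-R\|^2=2(x+x')$.

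The matrix $R\,\mathrm{diag}(1,\dots,1,-1)$ is orthogonal with determinant $-1$. It therefore has the eigenvalue $-1$, and its trace is at most $d-2$. This says that $x'\le x$. Hence
$$\langle I-R,X\rangle\ge s_{d-1}x+s_dx'=\frac g2(x+x')+\frac{s_{d-1}-s_d}{2}(x-x')\ge\frac g2(x+x'),$$
which is (3). It implies the claims about nearest rotations.

Now take $R=\Pi(X')$ in (3), add the inequality $\langle\Pi(X')-\Pi(X),X'\rangle\ge0$, and apply Cauchy–Schwarz. ∎

**Lemma 3.** If $X$ has independent standard Gaussian entries and $0<\theta\le1$, then
$$\Pr[g(X)<\theta]\le C\theta^2,\qquad\mathbb E\left[\frac{d+\|X\|^2}{g(X)^2}\,\mathbf 1_{g(X)\ge\theta}\right]\le C\Big(1+\log\frac1\theta\Big).$$

*Proof.* The singular values of $X$ have density proportional to $\prod_{k<l}(s_k^2-s_l^2)\,e^{-\|s\|^2/2}$ [23]. The sign of $\det X$ is an independent fair coin. So $s$ has a density of the same form on the region $s_1\ge\dots\ge s_{d-1}\ge|s_d|$.

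One factor of the product is $s_{d-1}^2-s_d^2=g\cdot(s_{d-1}-s_d)$. Apart from $g$, all factors are bounded by polynomials in $s_1$, and so is $d+\|X\|^2$. Replace the variable $s_d$ by $g$, and integrate out $s_1,\dots,s_{d-1}$. The law of $g$, weighted by $d+\|X\|^2$, then has density at most $Cg$.

Integrating over $[0,\theta]$ gives the first bound. For the second, the range $[\theta,1]$ contributes at most $C\log(1/\theta)$, and the range $g>1$ contributes at most $d+d^2$. ∎

**Proof of Theorem 4(a).** Each $X_i=GY_i$ is a standard Gaussian matrix. Fix $e=(i,j)$, and let $\Delta=Y_j-Y_i\bar R_e$ and $\hat\delta_e=\|\hat R_j-\hat R_i\bar R_e\|$. Almost surely $\Pi(X_i\bar R_e)=\hat R_i\bar R_e$. So Lemma 2 gives
$$\hat\delta_e\le4\|G\Delta\|/g(X_j).$$

Decompose $\Delta=Y_jB+\Delta^\perp$ with $Y_j^\top\Delta^\perp=0$. Then $G\Delta^\perp$ is centered and independent of $X_j$. Therefore
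$$\mathbb E\big[\|G\Delta\|^2\,\big|\,X_j\big]=\|X_jB\|^2+d\|\Delta^\perp\|^2\le(d+\|X_j\|^2)\,\delta_e^2 .$$
Let $S=\mathrm{Rot}(Y)$. By Lemma 3, for every $\theta\in(0,1]$,
$$\mathbb E\sum_{e=(i,j)}w_e\hat\delta_e^2\,\mathbf 1_{g(X_j)\ge\theta}\le CS\Big(1+\log\frac1\theta\Big).\tag{4}$$

Suppose first that $nS\le W$. Choose $\theta=a/\sqrt n$. By Lemma 3 and a union bound, all $g(X_j)\ge\theta$ with probability at least $3/4$. Markov's inequality applied to (4) then gives $\mathrm{Rot}(\hat R)\le CS\log(2+n)$ with probability at least $1/2$.

Otherwise, choose $\theta^2=\min\{1,S/W\}$. Since $\hat\delta_e^2\le4d$, the terms omitted from (4) have expectation at most $C\theta^2W\le CS$. Hence $\mathbb E\,\mathrm{Rot}(\hat R)\le CS\log(2+W/S)$, and Markov's inequality applies again. ∎

**Proof of Theorem 4(b).** Translate the lifted map so that all $\|p_i\|\le\rho$. Put $u_i=Y_i^\top p_i$, and consider the translations $t_i'=\hat R_iu_i$.

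Fix $e=(i,j)$. Let $\Delta=Y_j-Y_i\bar R_e$ and $z=p_j-p_i-Y_i\bar t_e$. Then
$$u_i+\bar t_e=Y_i^\top(p_j-z)=\bar R_e(u_j-\Delta^\top p_j)-Y_i^\top z .$$
It follows that
$$t_j'-t_i'-\hat R_i\bar t_e=(\hat R_j-\hat R_i\bar R_e)u_j+\hat R_i\bar R_e\Delta^\top p_j+\hat R_iY_i^\top z .$$
The norm of this vector is at most $\rho\hat\delta_e+\rho\delta_e+\eta_e$. Square, sum with the weights $w_e$, and use $\mathrm{Tr}(\hat R,\hat t)\le\mathrm{Tr}(\hat R,t')$. ∎

**Proof of Theorem 5.** With the stated probability, the rotations kept for every set $\mathcal M_\rho$ satisfy Theorem 4(a). We may use the function $\Lambda$ of the full instance, since removing measurements only decreases it. Assume this event.

Let $T=(R,t)$ have radius at most $\rho$, with residuals $\delta_e,\eta_e$. Put $f_e=\min\{\delta_e^2+\eta_e^2,c_e^2\}$.

If $e\notin\mathcal M_\rho$, then $\eta_e\ge\|\bar t_e\|-2\rho>c_e$. So $T$ pays $w_ec_e^2$ on $e$, and no map pays more.

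If $e\in\mathcal M_\rho$, then $\delta_e^2\le4d$ and $\eta_e\le4\rho+c_e$. Whether or not $e$ is truncated,
$$\delta_e^2\le(1+4d/c^2)f_e,\qquad\eta_e^2\le(1+4\rho/c)^2f_e .$$
Let $\mathrm{Rot}$ and $\mathrm{Tr}$ now sum over $\mathcal M_\rho$ only. Then
$$\mathrm{Rot}(R)\le C(1+c^{-2})F(T),\qquad\mathrm{Tr}(R,t)\le C(1+\rho^2c^{-2})F(T).$$

The optimum of the relaxation is at most $\mathrm{Rot}(R)$. By Theorem 4(a) and the two monotonicity properties of $\Lambda$, the rotations computed for $\mathcal M_\rho$ satisfy
$$\mathrm{Rot}(\hat R)\le C(1+c^{-2})\,\Lambda(F(T))\,F(T).$$
Apply Theorem 4(b) on $\mathcal M_\rho$, with $T$ as the lifted map. The untruncated cost of $(\hat R,\hat t)$ on $\mathcal M_\rho$ is at most
$$C(1+c^{-2})(1+\rho^2)\,\Lambda(F(T))\,F(T).$$
The measurements outside $\mathcal M_\rho$ add at most $F(T)$. The returned map $\hat T$ costs no more than this candidate. ∎
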